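# A Polynomial-Time Kernel Search for Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt independence criterion (HSIC) can check a proposed splitting of a random vector into independent parts, but algorithms that minimise it may stop at local minima. We give a global method. From samples of a vector in $\mathbb R^n$ with second moment matrix at most $I$, it either finds an orthogonal splitting into subspaces of dimension at most $k$ whose Gaussian-kernel HSIC values are at most $\varepsilon$, or rejects, at a prescribed level, the hypothesis that an independent such splitting exists. Time and sample size are polynomial in $n$ and $1/\varepsilon$, uniformly in $k$. The squared bandwidth on a $d$-dimensional subspace must be at least $8d+12\log(8/\varepsilon)$. For sub-Gaussian data any fixed multiple of $d$ suffices, with a degree in $1/\varepsilon$ that depends on this multiple and on the tail constant. We assume no non-Gaussianity, cumulant bound or eigenvalue gap. For bounded data and the exponential kernel, we also approximate the global minimum of HSIC without any model, and recover the irreducible subspaces of whitened data from a number of samples polynomial in $n$ and the inverse of an HSIC margin.

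## 1 Introduction

Kernel dependence measures are attractive contrasts for independent component analysis (ICA) [2, 19] and independent subspace analysis (ISA) [21, 23], since they vanish only at independence, whatever the sources. They are not convex, however. Gretton et al. [9] give local minima as a reason for their HSIC test, and recommend it for checking the output of ICA and ISA algorithms. This leaves open what to do when the test rejects: the algorithm may have stalled, or there may be nothing to find. We ask whether independent subspaces can be *found*, or shown not to exist, with polynomial resources.

Existing theory for such contrasts covers the consistency of a global minimiser [3, 17] and local convergence [19]. Tests of the ICA model such as [11] start from an estimate of the unmixing matrix. Algorithms with global guarantees use other objectives, and require each source to depart from Gaussianity in a way the objective can see, typically through a cumulant [1, 7, 8, 14]. For subspaces, the method of [24] assumes a separation in moments. A further line of work jointly diagonalises Hessians of the log characteristic function [22, 25], or block-diagonalises a family of matrices using a random matrix that nearly commutes with them [10, 16]. We use both of these ideas. The analysis in [16] controls the off-diagonal error of the blocks returned. We also need a bound on their size in the absence of eigenvalue gaps. For blocks of size one, a gap-free guarantee is given in [12].

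We present three main results. The first, and most important, is an algorithm that either drives the Gaussian-kernel HSIC contrast below $\varepsilon$ or refutes the ISA model, in time polynomial in $n$ and $1/\varepsilon$ (Theorem 1). It requires bounded second moments and a lower bound on the bandwidth, which for sub-Gaussian data may be any fixed multiple of $\sqrt d$, the scale of the median heuristic. The subspaces may have any dimension, and any number of sources may be Gaussian or nearly so. To our knowledge no such guarantee was known, even for ICA.

The other two results concern bounded data and the exponential kernel. The global minimum $J^*$ of the empirical contrast can be approximated by a splitting of value $O(n^{15}(J^*+\varepsilon)^{1-\theta})$, for every fixed $\theta\in(0,1)$ and with no model (Theorem 3). For whitened data, the irreducible subspaces are recovered at the parametric rate, with constants polynomial in $n$ and the inverse of an HSIC margin (Theorem 4).

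Section 2 defines the contrast and the linear constraints satisfied by independent subspaces. Section 3 describes the algorithm, and shows how each rejection by the HSIC test yields a new constraint. Section 4 treats the exponential kernel.

## 2 Definitions and description of the contrast

Fix $n\ge2$ and $1\le k<n$. A *$k$-splitting* is a family $\mathbf V=(V_1,\dots,V_r)$ of nonzero, mutually orthogonal subspaces of dimension at most $k$ whose sum is $\mathbb R^n$. It is *independent* if the projections of $x$ onto the $V_j$ are mutually independent.

**Problem 1** *Given an i.i.d. sample from a Borel probability measure $\mathbf P$ on $\mathbb R^n$, find an independent $k$-splitting, or reject the hypothesis $\mathcal H_0$ that one exists.*

ICA is the case $k=1$, while $k=n-1$ asks whether any splitting exists. Whitening reduces invertible mixtures with finite nonsingular covariance to this orthogonal form.

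On a subspace of dimension $d$ we use the kernel $\exp(-|y-y'|^2/\sigma_d^2)$. Let $\varphi$ be the characteristic function of $\mathbf P$, and let $V\perp W$ have orthogonal projectors $\Pi_V,\Pi_W$. The HSIC of the two projections of $x$ is [6, 9]

$$\mathrm{HSIC}(V,W)=\mathbf E_{s,t}\,|\varphi(s+t)-\varphi(s)\varphi(t)|^2, \tag{1}$$

where $s\sim\mathcal N(0,2\sigma_{\dim V}^{-2}\Pi_V)$ and $t\sim\mathcal N(0,2\sigma_{\dim W}^{-2}\Pi_W)$ are independent. The integrand is at most 1, being a squared covariance of variables of modulus one.

The *contrast* $J(\mathbf V)$ is the largest value of (1) over all pairs $(V_i,V_j)$ with $i\ne j$ and all pairs $(V_i,V_i^\perp)$. It vanishes if and only if $\mathbf V$ is independent.

Fix an accuracy $\varepsilon\in(0,\frac12)$ and a level $\alpha\in(0,\frac12)$, and put $\ell=\log(8/\varepsilon)$. In Sections 2 and 3 we assume

$$\mathbf E\langle u,x\rangle^2\le|u|^2\quad\text{for all }u, \tag{2}$$

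together with one of the following conditions.

**(A)** $\sigma_d^2\ge8d+12\ell$ for all $d$. We then set $p=1$ and $T=1$.

**(B)** For known constants $\kappa\ge1$ and $\beta\in(0,1]$, we have $\mathbf E|\langle u,x\rangle|^j\le(\kappa|u|\sqrt j)^j$ for all $u$ and $j\ge1$, and $\sigma_d^2\ge\beta d$ for all $d$. We then set $p=\kappa^2/\beta$ and $T^2=(8+12\ell)/\beta$.

Since $\Pr(\chi^2_d>2d+3\ell)\le e^{-\ell}$ [15], in both cases the frequencies in (1) satisfy

$$\Pr(|s+t|>T)\le\varepsilon/4. \tag{3}$$

We write $\|\cdot\|$ for the Frobenius norm, $[A,Y]=AY-YA$, and $\mathbb S$ for the Euclidean space of real symmetric $n\times n$ matrices. Note that $\|[A,\Pi]\|\le\|A\|$ for any orthogonal projector $\Pi$. Costs are counted in real arithmetic, with exact elementary functions and Gaussian draws, and with symmetric eigendecomposition at cubic cost.

**Linear constraints** Let $\gamma=\sqrt\varepsilon/8$ and $R^2=2n/\gamma$. Using Gaussian damping as in [1], define

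$$F(u)=\mathbf E\big[e^{-|x|^2/(2R^2)}e^{i\langle u,x\rangle}\big],\qquad H(u)=F(u)\nabla^2F(u)-\nabla F(u)\nabla F(u)^\top. \tag{4}$$

By (2), $|F-\varphi|\le n/(2R^2)=\gamma/4$. For any law, including an empirical one, $F$ and its first three derivatives have norms at most $1,R,R^2,2R^3$. Hence $\|H\|\le2R^2$, and $H$ is $5R^3$-Lipschitz.

Suppose an independent splitting has projectors $P_1,\dots,P_r$. The damping weight factorises over it, so $F(u)=\prod_jF_j(P_ju)$, and the off-diagonal blocks of $H$ vanish. Therefore

$$[H(u),Y]=0\quad\text{for all }u\text{ and all }Y\in\mathrm{span}(P_1,\dots,P_r). \tag{5}$$

Each frequency thus gives a linear constraint on the unknown projectors.

## 3 Test description

To allow for contamination and imperfect whitening, let $\mathrm{dist}(\mathbf P,\mathbf P_0)$ be the infimum of $\mathbf E\min(1,|x-x_0|)$ over couplings of the two laws.

**Theorem 1** *Assume (2), and either (A) or (B). There are an absolute constant $C$ and a randomised algorithm, using at most $(n\,\varepsilon^{-p}\log(1/\alpha))^C$ samples and operations, which either returns a $k$-splitting or rejects. With probability at least $1-\alpha$, both of the following hold.*

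*(i) If a splitting $\mathbf V$ is returned, then $J(\mathbf V)\le\varepsilon$.*

*(ii) If $\mathrm{dist}(\mathbf P,\mathbf P_0)\le(\varepsilon^p/n)^C$ for some law $\mathbf P_0$ satisfying $\mathcal H_0$, then a splitting is returned.*

Under $\mathcal H_0$, the algorithm thus finds the global minimum of $J$ to within $\varepsilon$. As a test of $\mathcal H_0$, it has level $\alpha$ in finite samples, and Type II error at most $\alpha$ whenever $\min_{\mathbf V}J(\mathbf V)>\varepsilon$.

The proof has three parts. We first show how to propose a $k$-splitting that respects the constraints collected so far. We then show that a proposal with large HSIC violates a constraint that we can locate. Finally, we bound the number of proposals.

**Proposing a splitting** Let $L\succeq I$ be a symmetric operator on $\mathbb S$, and write $L(Y)=\langle Y,LY\rangle$. Put $\delta=1/(320n^5)$.

To make a *draw from $L$*, take $G$ standard Gaussian in $\mathbb S$ and set $X=L^{-1/2}G$. Cut the ordered eigenvalues of the matrix $X$ at every gap of length at least $\delta$, and form the sum of the eigenspaces in each group. The draw *succeeds* if $\|G\|\le2n$ and each group has at most $k$ eigenvalues, counted with multiplicity.

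A successful draw yields a $k$-splitting. For the projector $\Pi$ of any group and any complex matrix $A$,

$$L(X)\le4n^2,\qquad \|[A,\Pi]\|\le\delta^{-1}\|[A,X]\|. \tag{6}$$

The second inequality follows by comparing entries in an eigenbasis of $X$.

**Lemma 1** *Suppose the projectors $P_j$ of some $k$-splitting satisfy $L(Y)\le2\|Y\|^2$ for all $Y$ in their span. Then a draw from $L$ succeeds with probability at least $\frac12$.*

The lemma makes no assumption on the rest of the spectrum of $L$. Its proof adapts the Minami estimate for random Schrödinger operators [18], by the argument of [4] and its finite-rank version in [13].

**Proof** Let $\mathcal Y$ be the span, and let $d_j=\operatorname{rank}P_j$. For $Z\in\mathbb S$,

$$\langle Z,L^{-1}Z\rangle\ge\max_{Y\in\mathcal Y}\big(2\langle Z,Y\rangle-2\|Y\|^2\big)=\sum_j\frac{\langle Z,P_j\rangle^2}{2d_j}\ge\sum_j\frac{\langle Z,P_j\rangle^2}{2n}.$$

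We may therefore represent $X$ as $X_0+\sum_j\omega_jP_j$, with the $\omega_j\sim\mathcal N(0,1/(2n))$ independent of each other and of $X_0$. Their density is at most $\sqrt n$.

Let $\mathcal I$ be a closed interval, and let $\#(X)$ count the eigenvalues of $X$ in $\mathcal I$. Choose a nondecreasing $C^1$ function $f$ with $f'\ge1$ on $\mathcal I$ and $\int f'=2|\mathcal I|$. Put

$$a_j=\frac{\partial}{\partial\omega_j}\operatorname{tr}f(X)=\operatorname{tr}(f'(X)P_j)\ge0.$$

Since $\sum_jP_j=I$, we have $\#(X)\le\sum_ja_j$.

By interlacing, increasing $\omega_j$ raises the number of eigenvalues above any level by between $0$ and $d_j$. As $\operatorname{tr}f(X)$ is a constant plus the integral of this number against $f'$, we get $\int a_j\,d\omega_j\le2|\mathcal I|d_j$. Averaging over $\omega_j$ alone therefore gives $\mathbf E_{\omega_j}a_j\le2\sqrt n|\mathcal I|d_j$. Summing over $j$ gives $\mathbf E\#(X)\le2n^{3/2}|\mathcal I|$.

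Let $X^{(j)}$ be $X$ with $\omega_j$ replaced by an independent copy. Interlacing also gives $|\#(X)-\#(X^{(j)})|\le d_j\le k$. If $\#(X)>k$, then $\#(X^{(j)})\ge1$ for every $j$. Because $X^{(j)}$ does not depend on $\omega_j$,

$$\Pr(\#(X)>k)\le\sum_j\mathbf E\big[a_j\,\#(X^{(j)})\big]\le4n^3|\mathcal I|^2. \tag{7}$$

Markov's inequality gives $\Pr(\|G\|>2n)\le\frac14$. Outside this event the spectrum of $X$ lies in $[-2n,2n]$. A group of more than $k$ eigenvalues then places $k+1$ of them within a length $n\delta$, and hence in one of at most $5/\delta$ fixed intervals of length $2n\delta$. By (7), this has probability at most $80n^5\delta=\frac14$. ∎

**From a rejection to a constraint** For a function $g(a,b)$, define

$$\Delta g=g(1,1)g(0,0)-g(1,0)g(0,1),\qquad \mathcal Wg=g\,\partial_a\partial_bg-\partial_ag\,\partial_bg.$$

When $g(a,b)=F(as+bt)$, the number $\Delta g$ is within $\gamma$ of $\varphi(s+t)-\varphi(s)\varphi(t)$, while $\mathcal Wg(a,b)=s^\top H(as+bt)\,t$. We therefore wish to bound $\Delta g$ by $\mathcal Wg$. The identity $\mathcal Wg=g^2\partial_a\partial_b\log g$ does this away from the zeros of $g$. The next lemma allows zeros. Here $\|\cdot\|_\infty$ denotes the maximum on $[-1,1]$ or $[-1,1]^2$.

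**Lemma 2** *There is an absolute constant $C_1\ge2$ such that $|\Delta q|\le C_1^K\|\mathcal Wq\|_\infty$ for every complex polynomial $q(a,b)$ of degree at most $K\ge1$.*

**Proof** We first show that univariate polynomials $f,g$ of degree at most $K$ satisfy

$$|f(1)g(0)-f(0)g(1)|\le C_0^K\|f'g-fg'\|_\infty,\qquad C_0=2\pi\cdot165^2. \tag{8}$$

We may assume $g\ne0$, and use a minimum modulus argument. For a root $\xi$ of $g$ and $r\in[1,2]$, the ratio of the largest to the smallest value of $|z-\xi|$ on the circle $|z|=r$ is $(r+|\xi|)/|r-|\xi||$. This is at most 3 if $|\xi|\ge4$. Otherwise its logarithm has average over $r\in[1,2]$ at most $\log6+1+\log2<\log33$. Summing over the roots, we find a circle on which $\max|g|\le33^K\min|g|$.

Integrating $(f/g)'$ along an arc of this circle gives, for any two of its points $z,z'$,

$$|f(z)g(z')-f(z')g(z)|\le2\pi\,33^{2K}\max_{|y|\le2}|(f'g-fg')(y)|.$$

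The maximum principle in each variable extends the bound to $(z,z')=(1,0)$. By Bernstein's inequality, a polynomial of degree at most $2K$ is bounded on $|y|\le2$ by $5^{2K}$ times its maximum on $[-1,1]$. This proves (8).

Now fix $b\in[-1,1]$ and apply (8) to $\partial_bq(\cdot,b)$ and $q(\cdot,b)$:

$$|\partial_bq(1,b)\,q(0,b)-q(1,b)\,\partial_bq(0,b)|\le C_0^K\|\mathcal Wq\|_\infty.$$

A second application, to $q(1,\cdot)$ and $q(0,\cdot)$, proves the lemma with $C_1=C_0^2$. ∎

**Lemma 3** *Assume (2), and (A) or (B). There is an explicit $h\in[\varepsilon^{O(p)},\gamma/4]$ with the following property. Let $s\in V$, $t\perp V$ and $|s+t|\le T$, and suppose $|F(s+t)F(0)-F(s)F(t)|>2\gamma$. Then $\|[H(u),\Pi_V]\|\ge3h$ at some point $u$ of the rectangle $\{as+bt:a,b\in[-1,1]\}$.*

**Proof** Put $g(a,b)=F(as+bt)$. The rectangle lies in the ball of radius $T$. Since $s^\top Ht=s^\top[\Pi_V,H]t$, it suffices to show $\|\mathcal Wg\|_\infty\ge3hT^2$.

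Under (A), condition (2) gives $\operatorname{Re}\varphi\ge\frac12$ on the unit ball, so $\operatorname{Re}g\ge\frac14$. We have $|g|\le1$, and the exponential is 1-Lipschitz on the left half-plane. Hence

$$2\gamma<|\Delta g|\le\Big|\int_0^1\!\!\int_0^1\partial_a\partial_b\log g\;da\,db\Big|\le16\|\mathcal Wg\|_\infty,$$

and we may take $h=\gamma/24$.

Under (B), let $K$ be the least integer with $K\ge(8e\kappa TC_1)^2$ and $2^K\ge12T^2/\gamma$. Then $K=O(p\ell)$. Let $q$ be the Taylor polynomial of $g$ of degree $K$.

By Hölder's inequality, the term of degree $j\ge1$ in $g$, and its derivatives $\partial_a,\partial_b,\partial_a\partial_b$, are bounded on the square by

$$j^2(\kappa T\sqrt j)^j/j!\le(4e\kappa T/\sqrt j)^j.$$

For $j>K$ this is at most $(2C_1)^{-j}$. Thus $g-q$ and the same derivatives are bounded by $\eta=(2C_1)^{-K}$.

By (2), $|g|\le1$, $|\partial_ag|,|\partial_bg|\le T$ and $|\partial_a\partial_bg|\le T^2$. It follows that $|\Delta g-\Delta q|\le6\eta$ and $\|\mathcal Wg-\mathcal Wq\|_\infty\le6T^2\eta$. Lemma 2 now gives

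$$2\gamma<C_1^K\|\mathcal Wg\|_\infty+12T^22^{-K}\le C_1^K\|\mathcal Wg\|_\infty+\gamma.$$

We may take $h=\gamma/(3T^2C_1^K)$. ∎

**The algorithm** Set $B=(2n/(\delta h))^2$, and let $S$ be the least positive integer with

$$2^S>(1+16SBR^4)^{n^2}. \tag{9}$$

Then $S=O(n^2\log(nBR))$. Let $\hat F,\hat H$ be the functions (4) for the empirical law. Start from $L=I$ and run at most $S$ rounds of the following steps.

1. **Propose.** Make up to $\lceil\log_2(4S/\alpha)\rceil$ draws from $L$. If none succeeds, reject. Otherwise let $\mathbf V$ be the splitting given by the first success.

2. **Test.** For each pair $(V,W)$ in the definition of $J(\mathbf V)$, sample $\lceil4\varepsilon^{-1}\log(4S/\alpha)\rceil$ frequency pairs $(s,t)$ as in (1). Call one a *witness* if $|s+t|\le T$ and $|\hat F(s+t)\hat F(0)-\hat F(s)\hat F(t)|>3\gamma$. If there is no witness, return $\mathbf V$.

3. **Update.** Take a witness, arising from the pair $(V,W)$. Maximise $\|[\hat H(u),\Pi_V]\|$ over an $h/(5R^3)$-net of its rectangle. At the maximiser $u$, replace $L(Y)$ by $L(Y)+B\|[\hat H(u),Y]\|^2$.

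If all $S$ rounds end in an update, reject. Step 2 is a random-frequency form of the HSIC test. The search in step 3 is only two-dimensional.

**Proof of Theorem 1** Put $\zeta=1/(4\sqrt{SB})$, so that $\zeta\le h\le\gamma/4$. Let $\mathcal E$ be the event that $|\hat F-F|\le\zeta$ and $\|\hat H-H\|\le\zeta$ throughout the ball $|u|\le T$.

The entries of $\hat F,\nabla\hat F,\nabla^2\hat F$ are averages of independent terms bounded by $R^2$, and are $2R^3$-Lipschitz in $u$. Hoeffding's inequality on a net of the ball gives $\Pr(\mathcal E)\ge1-\alpha/2$ with a sample size polynomial in $n,R,T,1/\zeta$ and $\log(1/\alpha)$. Each of $R,T,1/h,B,S,1/\zeta$ is at most $(n\varepsilon^{-p})^{O(1)}$, which gives the stated cost. We now fix a sample in $\mathcal E$.

*Returned splittings have small contrast.* Suppose a proposal has $J(\mathbf V)>\varepsilon$. For some pair $(V,W)$, the integrand in (1) then exceeds $\varepsilon/2$ with probability at least $\varepsilon/2$. By (3), with probability at least $\varepsilon/4$ we have both $|s+t|\le T$ and $|\varphi(s+t)-\varphi(s)\varphi(t)|>5\gamma$. Passing from $\varphi$ to $F$, and from $F$ to $\hat F$, changes this difference by at most $\gamma$ each time, so $(s,t)$ is a witness. The proposal is therefore returned with probability at most $\alpha/(4S)$. Over all rounds, (i) fails with probability at most $\alpha/4$.

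*There are fewer than $S$ updates.* A witness satisfies the hypothesis of Lemma 3. Passing to the net and to $\hat H$ loses at most $h$ each time, so step 3 finds $u$ with $\|[\hat H(u),\Pi_V]\|\ge h$. Let $A$ be the positive semidefinite operator added to $L$, and let $X$ be the matrix that produced the proposal. By (6),

$$\langle X,AX\rangle\ge B\delta^2h^2=4n^2\ge\langle X,LX\rangle.$$

Hence $L^{-1/2}AL^{-1/2}$ has an eigenvalue at least 1, and $\det(L+A)\ge2\det L$. This is the usual volume argument for ellipsoid methods. Since $A\preceq16BR^4I$ and $\dim\mathbb S\le n^2$, a total of $S$ updates would contradict (9).

*Proposals succeed near the null.* Let $\mathbf P_0$ be as in (ii), with matrix function $H_0$. For $j\le2$ and $|u|\le T$, the maps $x\mapsto e^{-|x|^2/(2R^2)}e^{i\langle u,x\rangle}x^{\otimes j}$ are bounded by $R^2$ and are $O(R^2T)$-Lipschitz. Consequently

$$\|H(u)-H_0(u)\|\le O(R^4T)\,\mathrm{dist}(\mathbf P,\mathbf P_0)\le\zeta$$

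when $C$ is large enough. Let $Y$ lie in the span of the projectors of an independent $k$-splitting for $\mathbf P_0$. By (5), $\|[\hat H(u),Y]\|\le4\zeta\|Y\|$. In every round, therefore,

$$L(Y)\le(1+16SB\zeta^2)\|Y\|^2=2\|Y\|^2.$$

By Lemma 1, step 1 rejects with probability at most $\alpha/(4S)$ per round. Since the round limit is not reached, (ii) fails with probability at most $\alpha/4$. ∎

**Laws without moments** The test also applies to an arbitrary law, given $R_0>0$ with $\Pr(|x|\le R_0)\ge\frac12$. Keep each observation with probability $e^{-|x|^2/(2R_0^2)}$, and divide those kept by $2R_0$. An observation is kept with probability at least $1/(2\sqrt e)$.

Since $\sup_{y\ge0}y^je^{-y^2/2}=(j/e)^{j/2}$, the new law has $\mathbf E|x|^j\le j^{j/2}(2\sqrt e)^{1-j}$. It thus satisfies (2) and (B), with $\kappa=\beta=1$ and $\sigma_d^2=d$. The weight is positive and factorises over every orthogonal splitting, so the two laws have the same independent splittings.

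Theorem 1 then gives a level $\alpha$ test of $\mathcal H_0$ with no moment assumption, where $J$ now refers to the new law. If $\mathcal H_0$ is false, compactness gives $\min J>0$, and the Type II error is at most $\alpha$ for every $\varepsilon<\min J$.

## 4 Approximation and recovery

Theorem 1 leaves two questions: how to compete with the best splitting when none is close to independent, and when the subspaces themselves are recovered. We answer both for laws supported in a ball $|x|\le\rho$, using the kernel $e^{\langle y,y'\rangle}$, which is universal on compact sets [20]. Other bandwidths amount to a change of $\rho$. In this section, $C$ denotes constants depending only on $\rho$ and on an exponent $\theta$, where one is present.

**HSIC as a quadratic form** Write $\mathrm{HSIC}^e(\Pi)$ for the criterion between $\Pi x$ and $(I-\Pi)x$ under this kernel. Let $z$ be a standard complex Gaussian vector in $\mathbb C^n$, and put $s=\Pi z$ and $t=z-s$. With $M(z)=\mathbf E_xe^{z^\top x}$, the identity $\mathbf E_ze^{z^\top x+\bar z^\top x'}=e^{\langle x,x'\rangle}$ gives

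$$\mathrm{HSIC}^e(\Pi)=\mathbf E_z|N(z)|^2,\qquad N(z)=M(z)-M(s)M(t).$$

From now on, $H=M\nabla^2M-\nabla M\nabla M^\top$. For independent copies $x_1,\dots,x_4$ of $x$, put $Z_{ij}=(x_i-x_j)(x_i-x_j)^\top$. Then $H(z)=\frac12\mathbf E\big[Z_{12}e^{z^\top(x_1+x_2)}\big]$, and we define a positive semidefinite quadratic form on $\mathbb S$ by

$$D(Y)=\mathbf E_z\|[H(z),Y]\|^2=\tfrac14\,\mathbf E\Big[e^{\langle x_1+x_2,\,x_3+x_4\rangle}\big\langle[Z_{12},Y],[Z_{34},Y]\big\rangle\Big]. \tag{10}$$

For an empirical law on $m$ points this is a V-statistic of order four, computable in time polynomial in $m$ and $n$.

**Theorem 2** *For every law on the ball of radius $\rho$ in $\mathbb R^n$, every orthogonal projector $\Pi$ and every $\theta\in(0,1)$,*

$$D(\Pi)\le C\,\mathrm{HSIC}^e(\Pi)^{1-\theta},\qquad \mathrm{HSIC}^e(\Pi)\le Cn^2D(\Pi)^{1-\theta}.$$

**Proof** Write $\|\cdot\|_2$ for the $L^2$ norm over $z$. If $U,U'\ge0$ have all moments bounded independently of $n$, Hölder's inequality gives

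$$\|UU'\|_2^2\le(\mathbf EU^2)^{1-\theta}\big(\mathbf E\,U^2U'^{\,2/\theta}\big)^\theta\le C\|U\|_2^{2(1-\theta)}. \tag{11}$$

Both $M$ and $M_0(z)=M(s)M(t)$ are Laplace transforms of laws on the ball of radius $\sqrt2\rho$. Since $z^\top x$ is complex Gaussian with variance $|x|^2$, Minkowski's inequality shows that these functions and their first two derivatives have all moments bounded independently of $n$. In particular $D(\Pi)$ and $\mathrm{HSIC}^e(\Pi)$ are bounded, so it suffices to prove each inequality with exponents approaching 1.

For the first, the matrix $H_0$ built from $M_0$ commutes with $\Pi$. Thus

$$\|[H,\Pi]\|\le\|H-H_0\|\le U'\,\big(|N|+|\nabla N|+\|\nabla^2N\|\big),$$

where $U'$ has bounded moments. The homogeneous parts $N_j$ of $N$ are orthogonal, and $\|N_j\|_2^2\le4(2\rho^2)^j/j!$. Orthogonality of monomials and Hölder's inequality give

$$\|N\|_2^2+\|\nabla N\|_2^2+\|\nabla^2N\|_2^2=\sum_j(1+j^2)\|N_j\|_2^2\le C\|N\|_2^{2(1-\theta)}.$$

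Together with (11), this proves the first inequality with exponent $(1-\theta)^2$.

For the second, put $g_z(a,b)=M(as+bt)$, and let $q_z$ be its Taylor polynomial of degree $K\ge1$. Then $\Delta g_z=N(z)$ and $\mathcal Wg_z(1,1)=s^\top H(z)t$. By Cauchy-Schwarz on its coefficients, $\|\mathcal Wq_z\|_\infty$ is at most $2K+1$ times the root mean square of $\mathcal Wq_z$ on the torus $|a|=|b|=1$.

On this torus $z'=as+bt$ has the same law as $z$, and $|\mathcal Wq_z(a,b)|=|\mathcal Wq_{z'}(1,1)|$. Lemma 2 therefore gives

$$\|\Delta q_z\|_2\le(2K+1)C_1^K\|\mathcal Wq_z(1,1)\|_2.$$

On $[0,1]^2$, the term of degree $j\ge1$ in $g_z$ and its derivatives $\partial_a,\partial_b,\partial_a\partial_b$ are bounded by $j^2\mathbf E_x(|s^\top x|+|t^\top x|)^j/j!$. This has $L^4$ norm at most $(C/\sqrt j)^j$. Summing over $j>K$ and using Cauchy-Schwarz, we may replace $q_z$ by $g_z$ to obtain

$$\|N\|_2\le C_2^K\big(\|s^\top Ht\|_2+K^{-K/2}\big), \tag{12}$$

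where $C_2\ge2$ depends only on $\rho$.

Now $|s^\top Ht|\le|z|^2\|[H,\Pi]\|$, and $|z|^2/n$ has bounded moments. Writing $D=D(\Pi)$, we get $\|s^\top Ht\|_2\le CnD^{(1-\theta)/2}$ from (11). If $D=0$, let $K\to\infty$ in (12). If $D$ is positive and below a small constant, take $K=\lceil\theta\log(1/D)/\log C_2\rceil$. Then $K^{-K/2}\le D$, and (12) gives $\|N\|_2^2\le Cn^2D^{1-3\theta}$. For larger $D$ the claim follows from boundedness. ∎

**Approximating the global minimum** For a data set, let $J^e(\mathbf V)=\max_j\mathrm{HSIC}^e(\Pi_{V_j})$, computed under the empirical law. Each term is the biased statistic $\mathrm{HSIC}_b$ of [9]. Let $J^*$ be the minimum of $J^e$ over all $k$-splittings.

**Theorem 3** *Given any $m$ points in the ball of fixed radius $\rho$, and $\varepsilon,\alpha\in(0,\frac12)$, a randomised algorithm runs in time polynomial in $m$, $n$, $\log(1/\varepsilon)$ and $\log(1/\alpha)$, and with probability at least $1-\alpha$ returns a $k$-splitting with*

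$$J^e(\mathbf V)\le Cn^{15}(J^*+\varepsilon)^{1-\theta}\quad\text{for every }\theta\in(0,1),$$

*where $C$ depends only on $\rho$ and $\theta$.*

**Proof** For $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first value exceeding the operator norm of $D$, make $\lceil\log_2(1/\alpha)\rceil$ draws from $L(Y)=\|Y\|^2+D(Y)/\tau$. Return the first success. By (10), that operator norm is at most $C$, so the cost is as stated.

Let $P_j$ be the projectors of an optimal splitting, and let $Y=\sum_jy_jP_j$. By Theorem 2,

$$D(Y)\le\Big(\sum_j|y_j|\Big)^2\max_jD(P_j)\le Cn(J^*)^{1-\theta}\|Y\|^2.$$

Lemma 1 therefore applies at some $\tau\le Cn(J^*+\varepsilon)^{1-\theta}$ in the list. With probability at least $1-\alpha$, a success occurs no later than this value. By (6), each returned projector satisfies $D(\Pi)\le4n^2\tau/\delta^2=O(n^{12}\tau)$. The second inequality of Theorem 2 completes the proof, after renaming $\theta$. ∎

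**Recovering the subspaces** Suppose now that $\mathbf P$ has covariance $vI$ with $v>0$, as it does after whitening and rescaling. An independent splitting $V_1,\dots,V_r$, with no restriction on dimensions, has *margin* $\nu\in(0,1]$ if the exponential-kernel HSIC is at least $\nu$ in both of the following cases:

- between the two parts of any nontrivial orthogonal split of any $V_j$;
- between the two coordinates obtained by rotating any pair of one-dimensional $V_i,V_j$ through $\pi/4$.

The second case is the experiment of [9] at its largest angle. Every bounded law with covariance $vI$ has a splitting with positive margin. Indeed, split until no part can be split further. The first case then follows by compactness, and the second from the Darmois-Skitovich theorem, since a bounded nonconstant source is not Gaussian.

**Theorem 4** *Let $\mathbf P$ be supported in the ball of radius $\rho$, with covariance $vI$ and an independent splitting with projectors $P_1,\dots,P_r$ and margin $\nu$. There is an algorithm, given only $m$ samples and $\alpha$, which runs in time polynomial in $m$ and $n$ and has the following property for an absolute constant $c$. If $m\ge C(n/(\alpha\nu))^c$, then with probability at least $1-\alpha$ it returns exactly $r$ projectors, and after relabelling*

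$$\max_j\|\hat P_j-P_j\|_{\mathrm{op}}\le C\big(n/(\alpha\nu)\big)^c\,m^{-1/2}.$$

**Proof** Let $\mathcal Y=\mathrm{span}(P_1,\dots,P_r)$, and let $\Pi_{\mathcal Y}$ be the projection of $\mathbb S$ onto it. As in (5), $D$ vanishes on $\mathcal Y$. We claim that

$$D(Y)\ge\lambda\|Y-\Pi_{\mathcal Y}Y\|^2,\qquad\lambda=\nu'/n^3,\quad\nu'=\big(\nu/(Cn^2)\big)^2. \tag{13}$$

By Theorem 2 with $\theta=\frac12$, the form (10) of the relevant marginal law is at least $\nu'$ at each split in the definition of the margin.

The matrix $H$ is block diagonal, with blocks $H_j$, so

$$D(Y)=\sum_{i,j}\mathbf E_z\|H_iY_{ij}-Y_{ij}H_j\|^2.$$

By the mean value property, projecting $z$ onto the complexification of a subspace can only decrease each term. After this projection, the compression of $H$ to the subspace is the matrix $H$ of the marginal law. There are three kinds of term.

For $i=j$, project onto $V_j$. The largest eigenvalue gap of $Y_{jj}$ is at least $n^{-3/2}$ times its distance from the multiples of $P_j$. Cutting at this gap and comparing entries as in (6) shows that the term is at least $\nu'n^{-3}$ times the squared distance.

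For $i\ne j$ with $\dim V_i\ge2$, project onto $V_i$. Then $H_j=vM^2P_j$, and the block becomes $(H_i-vM^2)Y_{ij}$. For a unit vector $y\in V_i$, discarding the component along $y$ gives

$$\mathbf E|(H_i-vM^2)y|^2\ge\tfrac12\mathbf E\|[H_i,yy^\top]\|^2\ge\nu'/2.$$

Applying this to each column bounds the term below by $\nu'\|Y_{ij}\|^2/2$. The case $\dim V_j\ge2$ is symmetric.

For two one-dimensional subspaces, project onto their plane. The term becomes $Y_{ij}^2\,\mathbf E|H_i-H_j|^2$. The form (10) at the rotation through $\pi/4$ equals $\frac12\mathbf E|H_i-H_j|^2$, so the term is at least $2\nu'Y_{ij}^2$. This proves (13).

The algorithm computes the empirical form $\hat D$, and the span $\hat{\mathcal Y}$ of its eigenvectors with eigenvalue below $m^{-1/4}$. It projects a standard Gaussian $G\in\mathbb S$ onto $\hat{\mathcal Y}$. It then cuts the spectrum of the resulting matrix at gaps larger than $\delta'/2$, where $\delta'=\alpha/(2n^3)$, and returns the spectral projectors.

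We use the Davis-Kahan bound [5]: if an eigenvalue is separated by $b$ from the rest of the spectrum, a perturbation of operator norm $a<b/2$ moves its spectral projector by at most $2a/b$.

As an operator on $\mathbb S$, the kernel of the V-statistic (10) has Hilbert-Schmidt norm at most $Cn$. Chebyshev's inequality therefore gives $\eta:=\|\hat D-D\|_{\mathrm{op}}\le Cn(\alpha m)^{-1/2}$ with probability at least $1-\alpha/2$. For $m$ as stated, $\eta<m^{-1/4}<\lambda/2$. By (13),

$$\|\Pi_{\hat{\mathcal Y}}G-\Pi_{\mathcal Y}G\|\le2\eta\|G\|/\lambda.$$

With probability at least $1-\alpha/4$ we have $\|G\|\le2n/\sqrt\alpha$, and the right side is then at most $\eta'=4n\eta/(\lambda\sqrt\alpha)$.

Finally, $\Pi_{\mathcal Y}G=\sum_j\omega_jP_j$ with independent $\omega_j\sim\mathcal N(0,1/\dim V_j)$. Each pair satisfies $\Pr(|\omega_i-\omega_j|<\delta')\le\delta'\sqrt n$, so all the $\omega_j$ are $\delta'$-separated with probability at least $1-\alpha/4$. For $m$ as stated, $\eta'\le\delta'/10$. The cuts then produce exactly $r$ groups, whose projectors have error at most $2\eta'/\delta'$. ∎

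## 5 Conclusion

We have shown that the HSIC test can guide the search for independent subspaces. A rejection identifies a frequency, the frequency gives a linear constraint, and polynomially many constraints suffice either to make the contrast small or to refute the model. This holds under the moment and bandwidth conditions of Theorem 1, with no identifiability assumption. For bounded data and the exponential kernel, a single quadratic form gives a model-free approximation to the global minimum and, for whitened data, the irreducible subspaces.

Our exponents are large, especially under (B), and we report no experiments. The margin in Theorem 4 generally shrinks with $n$, because the data are scaled into a fixed ball. For heavy-tailed data, we either let the bandwidth grow like $\sqrt{\log(1/\varepsilon)}$ or measure the contrast after reweighting. Whether the unweighted contrast at a fixed bandwidth can be minimised in polynomial time for all finite-variance sources remains open.
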